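# THE EXACT TRADE-OFF BETWEEN VALUE AND STABILITY IN THE RANDOM QUADRATIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a random optimization problem with $m$ feasible solutions, each a sum of $N$ bounded i.i.d. weights, all solutions are equally good to first order when $\log m=o(N)$. Algorithms differ in the second term. We determine how much of this term can be collected if the answer must survive a small perturbation of the data. In the quadratic assignment problem with bounded i.i.d. entries, resample each entry with probability $\tau\gg 1/(n\log n)$, and let $q$ be the fraction of assignments on which the two answers of an algorithm agree. Whatever its running time, with high probability the algorithm collects at most a fraction
$$\Theta(q)=\tfrac{2\sqrt2}{3}\,q^{3/2}+(1-q)\sqrt{1+q}$$
of the optimal second term, up to $o(1)$. The curve is attained within any $\varepsilon$ when $\tau\le(\log n)^{-c(\varepsilon)}$, and the restriction disappears when $\tau\ll1/(n\log n)$. It follows that $\Theta(1)=\sqrt{8/9}$ is the exact threshold for normalized low-degree algorithms, from polylogarithmic degree up to degree $o(n\log n)$. The upper bound is proved for a general class of problems with bounded $p$-wise interactions.

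## 1. INTRODUCTION

We study random problems of the form $Z_{\max}=\max_{S\in\mathcal B_n}\sum_u w_u$, where $\mathcal B_n$ consists of $m$ feasible solutions and the sum runs over the $N$ objects of $S$. Minimization is covered by changing signs. Our main example is the quadratic assignment problem (QAP),
$$Z_{\max}=\max_{\pi}\sum_{i,j}a_{ij}b_{\pi(i)\pi(j)},$$
where $\pi$ is a permutation and the two independent $n\times n$ matrices have bounded i.i.d. entries.

Burkard and Fincke [6] and Szpankowski [17] showed that the best and the worst solutions are asymptotically equal when $\log m=o(N)$. To first order, then, nothing separates a good algorithm from a bad one. The difference lies in a second term of order at most $\sqrt{N\log m}$, whose practical importance is pointed out in [17]. For the QAP it has order $n^{3/2}\sqrt{\log n}$ (cf. [15]). Later, Buhmann, Dumazert, Gronskiy and Szpankowski [5] looked for solutions of such problems that remain valid under noise in the data, and studied Gibbs distributions for this purpose.

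We ask how large the second term can be made by an *arbitrary* algorithm whose answer is partly reproducible under noise. Write the value of a permutation as
$$n^2\mu_a\mu_b+h\,\sigma_a\sigma_b\sqrt{2n^3\log n},$$
where $\mu$ and $\sigma$ denote the means and standard deviations of the entries. The optimum has $h\to1$. Run an algorithm on the data and on a copy in which every entry is resampled with probability $\tau$. Let $q$ be the fraction of common assignments. We prove the following.

- If $\tau n\log n\to\infty$, then every algorithm has $h\le\Theta(q)+o(1)$ with high probability (Theorem 1).
- If $\tau n\log n\to0$, then some algorithm has $h\to1$ and $q=1$ with high probability (Theorem 2).
- If $\tau\le(\log n)^{-c(\varepsilon)}$, then every point of the curve is reached within $\varepsilon$. The end point $q=1$ is reached in polynomial time (Theorem 3).

Thus resampling far fewer than one entry per row already destroys the answer of every algorithm with $h\to1$. An algorithm with $h\ge0.95$ then keeps less than 40% of its assignments, while one with $h=0.94$ can keep nearly all of them.

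The constant $\sqrt{8/9}$ is not new. Du, Gong and Huang [7] found it in the alignment of two independent Erdős–Rényi graphs in a dense regime, where a greedy algorithm attains it and no *online* algorithm does better. Related results are known for submatrices [3], [11] and for the continuous random energy model [1]. For spin glasses, Huang and Sellke [12] obtained sharp thresholds for algorithms with concentrated overlaps, a property that low-degree polynomials need not have. To our knowledge, neither the curve $\Theta$ nor the low-degree threshold of the QAP was known.

Our proof assumes no concentration of overlaps. A solution above the curve contains a reproducible *core*, in which every assignment is attached more strongly than a greedy step could achieve. Weak regularity [9] sorts cores into boundedly many types. This lets us join cores into a long chain, which a first moment bound forbids. The last step adapts an argument of Wein [18] for independent sets. Comparing two exponentially small probabilities along a chain of inputs goes back to [10] and [13], and Sellke [16] used a reduction to local optima for pure spherical spin glasses.

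Our results are not lower bounds on running time. A polynomial-time algorithm may be unstable, and for this reason Theorem 1 does not contain the online bound of [7].

## 2. RESULTS

### 2.1 The Model and the Main Theorem

Fix an integer $p\ge2$. Let $\mathcal B_n$ be a family of $m$ subsets of a finite set $\mathcal V_n$, each of cardinality $k$. Its members are *solutions*, and their subsets are *partial solutions*. An *object* is a partial solution of cardinality $p$, so a solution has $N=\binom kp$ objects. An *$r$-set* is a union of at most $r$ partial solutions. We write $\#T$ for cardinality, and
$$|T|=\#T/k,\qquad M=\log m .$$

The input $X$ is a finite vector of independent random variables, and each object $u$ has a weight $w_u(X)$. For a partial solution $T$ put
$$H_X(T)=\sum_{u\subseteq T}w_u(X),\qquad h_X(T)=\frac{H_X(T)}{\sqrt{2NM}} .$$
A *$\tau$-copy* $Y$ of $X$ is obtained by resampling each coordinate independently with probability $\tau$. We abbreviate "with probability tending to one" by whp, and make three assumptions.

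**(A)** We have $k=o(M)$ and $M=o(N)$. Uniformly in $s\in[0,1]$, at most $\exp(sM+o(M))$ partial solutions $T$ have $|T|=s$.

**(B)** The weights are bounded by a constant and have mean 0 and variance 1. The weights of any one solution are independent. For a fixed integer $\nu\ge1$ and every $\tau$, we have $E[w_u(Y)\mid X]=\rho\,w_u(X)$ with $\rho=(1-\tau)^\nu$.

**(C)** Each weight depends on $O(1)$ input coordinates. For fixed $r$, uniformly over $r$-sets $U$, each coordinate enters the weights of $O(1)$ objects in $U$, and only $o(N)$ pairs of distinct objects in $U$ have correlated weights.

The condition $M=o(N)$ is that of [17]. Define
$$g(s)=\sqrt{ps^{p-1}},\qquad G(s)=\int_0^s g=\frac{2\sqrt p}{p+1}\,s^{(p+1)/2},$$
$$\Theta(s)=G(s)+\sqrt{(1-s)(1-s^p)} .$$
For $s<1$ let
$$a(s)=\sqrt{\frac{1-s}{1-s^p}}\in[p^{-1/2},1].$$
Then $\Theta'=-(1-ag)^2/(2a)<0$. Hence $\Theta$ decreases from $\Theta(0)=1$ to $\Theta(1)=2\sqrt p/(p+1)$.

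An *algorithm* is any measurable map from inputs to solutions. It may use random bits independent of $(X,Y)$, and the same bits are used on $X$ and on $Y$.

**Theorem 1.** *Assume (A)–(C) and $\tau\log m\to\infty$. Fix $r\ge1$ and $\varepsilon>0$. Let $\mathcal A$ be any algorithm and $\Lambda$ any measurable map from inputs to $r$-sets, possibly sharing random bits with $\mathcal A$. Then whp*
$$h_X(\mathcal A(X))\le\Theta\big(|\mathcal A(X)\cap\Lambda(Y)|\big)+\varepsilon .\tag{1}$$

The statement in the Introduction is the case $\Lambda=\mathcal A$. In general, (1) limits how much of the answer can be predicted from the noisy copy by any method, even with $r$ guesses.

### 2.2 A Uniform Bound and Its Consequences

**Lemma 1.** *Let $\Xi$ be a sum of $Q$ centered random variables that are bounded by a constant and have a dependency graph of bounded degree. Then, as $\lambda\to0$,*
$$\log Ee^{\lambda\Xi}=\tfrac12\lambda^2\operatorname{Var}\Xi+O(|\lambda|^3Q).$$

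**Proof.** If the bound is $b$ and the degree is at most $\Delta$, the $j$-th cumulant of $\Xi$ is at most $2^{j-1}j^{j-2}Q(\Delta+1)^{j-1}b^j$ in absolute value [8, Chapter 9]. Sum the cumulant series. ■

A *kernel* is a function $\phi$ on $\mathcal V_n^p$, and $\tilde\phi$ is its average over the orderings of its arguments. Put
$$\langle\phi,\psi\rangle=k^{-p}\sum\phi\psi,\qquad h_X[\phi]=\frac1{\sqrt{2NM}}\sum_u\tilde\phi(u)\,w_u(X).$$
A *box in $U$* is a kernel $1_{E_1}\otimes\dots\otimes1_{E_p}$ with all $E_i\subseteq U$. Thus $h_X(T)=h_X[1_T^{\otimes p}]$. The *attachment* of $D$ to $C$ is
$$A_X(D,C)=p\,h_X\big[1_D\otimes1_C^{\otimes(p-1)}\big].$$
It is additive in $D$. If $C$ is a partial solution and $e\in C$, then
$$A_X(\{e\},C)=h_X(C)-h_X(C\setminus\{e\}).\tag{2}$$

Let $Z_0,Z_1,\dots$ be the stationary reversible Markov chain in which each input is a $\tau$-copy of the preceding one. Write $h_t$ and $A_t$ for the quantities computed from $Z_t$. Given kernels $\phi_j$ and times $t_j$, put
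$$V=\sum_{i,j}\rho^{|t_i-t_j|}\langle\tilde\phi_i,\tilde\phi_j\rangle .$$
The matrix $(\rho^{|t_i-t_j|})$ is positive semidefinite and symmetrization is an orthogonal projection. Therefore dropping the tildes can only increase $V$.

**Lemma 2.** *Fix $r$ and $\zeta>0$. For large $n$, with probability at least $1-e^{-\zeta M/4}$,*
$$2\sum_{j\le r}h_{t_j}[\phi_j]\le V+|U|+\zeta\tag{3}$$
*holds simultaneously for all $r$-sets $U$, all times $t_j\le M$, and all kernels $\phi_j$ that are linear combinations of at most $r$ boxes in $U$ with coefficients in $[-r,r]$.*

**Proof.** Fix $U$, the times and the kernels. With $\lambda=\sqrt{2M/N}\to0$,
$$2M\sum_jh_{t_j}[\phi_j]=\lambda\sum_u\sum_j\tilde\phi_j(u)\,w_u(Z_{t_j}).$$
The double sum has $O(N)$ bounded terms. Different input coordinates have independent trajectories, so by (C) the terms have a dependency graph of bounded degree. By (B) and (C), the variance is at most $NV+o(N)$. Lemma 1 gives
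$$\log E\exp\Big(2M\sum_jh_{t_j}[\phi_j]\Big)\le MV+o(M).\tag{4}$$
Equality holds in (4) when the $\phi_j$ are combinations of kernels $1_T^{\otimes p}$ with $T$ a partial solution. Indeed, all but $O(k^{p-1})$ tuples in their supports are then objects.

By Markov's inequality, (3) with $\zeta/2$ in place of $\zeta$ fails with probability at most $\exp(-M|U|-M\zeta/2+o(M))$. An $r$-set is a disjoint union of $r$ partial solutions, so at most $\exp(sM+o(M))$ of them have size $s$. Given $U$, there are $2^{O(k)}$ choices of boxes and at most $(M+1)^r$ choices of times. Rounding the coefficients to multiples of $1/N$ changes both sides of (3) by $o(1)$ and leaves $N^{O(1)}$ choices. These three numbers are $e^{o(M)}$, and a union bound completes the proof. ■

Below, Lemma 2 is used with a sufficiently large constant $r$ and, unless stated otherwise, with $\zeta=1$.

Let $\chi$ be a box in a solution. Applying (3) to $\pm b\chi$ and $\mp b\chi$ at times 0 and 1 gives $|h_X[\chi]-h_Y[\chi]|\le b(1-\rho)+1/b$. The constant $b$ is arbitrary. Hence, if $\tau\to0$,
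$$\max_\chi\big|h_X[\chi]-h_Y[\chi]\big|\to0\quad\text{in probability.}\tag{5}$$

The next lemma controls the part of a solution that lies outside a given set.

**Lemma 3.** *For fixed $r$ and $\eta>0$ there is $r'$ such that whp every $r$-set $\Lambda$ lies in an $r'$-set $\bar\Lambda$ with the following property. For every solution $S$, with $s=|S\cap\bar\Lambda|$,*
$$h(S)-h(S\cap\bar\Lambda)\le\sqrt{(1-s)(1-s^p)}+\eta .\tag{6}$$

**Proof.** Start from $\Lambda_0=\Lambda$. While some solution $S_j$ violates (6) for $\Lambda_{j-1}$, put $\Lambda_j=\Lambda_{j-1}\cup S_j$. Let $T_j=S_j\cap\Lambda_{j-1}$, $s_j=|T_j|$, and
$$\phi_j=a(s_j)\big(1_{S_j}^{\otimes p}-1_{T_j}^{\otimes p}\big).$$
These kernels are symmetric and have disjoint supports. Moreover, $\|\phi_j\|^2=1-s_j$ and $h[\phi_j]\ge1-s_j+\eta/\sqrt p$. Since $|\Lambda_J|\le r+\sum_{j\le J}(1-s_j)$, inequality (3) gives $2J\eta/\sqrt p\le r+1$ after $J$ steps. So the process stops after boundedly many steps. ■

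The last lemma is a form of the weak regularity lemma of Frieze and Kannan [9].

**Lemma 4.** *For fixed $r$ and $\kappa\in(0,1)$ there is $K$ such that whp the subsets of every $r$-set $\Lambda$ can be colored with $K$ colors as follows. If $C$ and $C'$ have the same color, then*
$$\big|g(|C|)-g(|C'|)\big|\le\kappa,\qquad |A(D,C)-A(D,C')|\le\kappa\quad\text{for all }D\subseteq\Lambda .$$

**Proof.** Let $\kappa'=\kappa/(3p)$ and start from the kernel $\Gamma=0$. While some box $\chi$ in $\Lambda$ has $|h[\chi]-\langle\Gamma,\chi\rangle|>\kappa'$, add $\pm\kappa'r^{-p}\chi$ to $\Gamma$, with the sign of this difference. Since $\|\chi\|^2\le r^p$, each step increases $2h[\Gamma]-\|\Gamma\|^2$ by at least $\kappa'^2r^{-p}$. By (3) this quantity cannot exceed $r+1$, so there are boundedly many steps.

At the end, $A(D,C)$ is within $\kappa/3$ of $p\langle\Gamma,1_D\otimes1_C^{\otimes(p-1)}\rangle$. The latter is a polynomial with bounded coefficients in the boundedly many numbers $|C\cap E|$, where $E$ runs over the sides of the boxes used. Color $C$ by rounding these numbers and $|C|$ to a sufficiently fine fixed mesh. ■

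Both constructions involve only finite choices, which we make by a fixed rule.

### 2.3 Proof of Theorem 1

A $\tau$-copy can be produced from a less noisy copy by further resampling, and this can be made part of $\Lambda$. So we may assume that $\tau\to0$. Suppose that (1) fails with probability at least $\theta>0$ along a subsequence. By fixing the random bits, we may take $\mathcal A$ and $\Lambda$ to be deterministic. Assume $\varepsilon<1$, and put
$$\eta=\frac\varepsilon4,\qquad\beta=\frac\eta{4p},\qquad b=\frac3\beta,\qquad\delta=\frac{\eta^2}{4p^3b^2},\qquad\kappa=\frac{\eta\delta}{12}.$$

*Step 1: a core.* Apply Lemma 3 to the input $Y$ and the set $\Lambda(Y)$, and let $T=\mathcal A(X)\cap\bar\Lambda(Y)$. Suppose that (1) fails. Outside an event of vanishing probability, (5), (6) and the monotonicity of $\Theta$ give
$$h_Y(T)\ge G(|T|)+2\eta .$$
Let $C=C(X,Y)$ maximize $h_Y(C)-G(|C|)-\eta|C|$ over the subsets of $T$. The maximum is at least $\eta$. Removing an element $e$ cannot increase it, so by (2)
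$$A_Y(\{e\},C)\ge\big(g(|C|-1/k)+\eta\big)/k\qquad(e\in C).$$
Sum over $e\in D$ and use (5). For both $Z=X$ and $Z=Y$ we obtain
$$h_Z(C)\ge\eta/2,\qquad A_Z(D,C)\ge\big(g(|C|)+\eta\big)|D|-\kappa\quad\text{for all }D\subseteq C.\tag{7}$$

*Step 2: a chain of cores.* Lemma 4 gives $C$ two colors: one as a subset of $\mathcal A(X)$ under the input $X$, and one as a subset of $\bar\Lambda(Y)$ under the input $Y$. Hence there is a set $\mathcal E$ of pairs $(X,Y)$, of probability at least $\theta'=\theta/(2K^2)$, on which (7) holds and both colors are constant.

Fix an integer $R$ with $R\eta^2/24>2+4/\beta$. Let $w=\lceil1/\tau\rceil$, and let $\ell$ be the least power of two with $\ell\ge Rw$. Then $\ell=o(M)$.

Let $\mathcal E_j$ be the event that each of the first $j$ consecutive pairs of the chain $Z_0,Z_1,\dots$ belongs to $\mathcal E$, with the input of even index in the role of $X$. Reflection about time $j$ preserves parity. Reversibility and the Markov property therefore give
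$$\Pr\{\mathcal E_{2j}\}=E\big[\Pr\{\mathcal E_j\mid Z_j\}^2\big]\ge\Pr\{\mathcal E_j\}^2 .$$
Thus $\Pr\{\mathcal E_\ell\}\ge\theta'^{\,\ell}=e^{-o(M)}$, which exceeds the failure probability in Lemma 2. Fix an outcome for which both $\mathcal E_\ell$ and (3) hold. We shall derive a contradiction.

Let $C_t$ be the core of the pair $Z_{t-1},Z_t$. The cores $C_t$ and $C_{t+1}$ lie in the same set, either $\mathcal A(Z_t)$ or $\bar\Lambda(Z_t)$, and have the same color there. By (7) and Lemma 4,
$$A_t(D,C_t)\ge(g(|C_t|)+\eta)|D|-3\kappa\qquad(D\subseteq C_{t+1}).$$
In particular,
$$A_t(D,C_t)\ge\big(g(|C_t|)+3\eta/4\big)|D|\qquad\text{if }D\subseteq C_{t+1}\text{ and }|D|>\delta .\tag{8}$$

*Step 3: the chain is confined.* Put $U_0=C_1$ and scan $t=1,\dots,\ell-1$. Whenever the current set $U_{j-1}$ satisfies $|C_{t+1}\setminus U_{j-1}|>\delta$, make an *update*:
$$t_j=t,\qquad D_j=C_{t+1}\setminus U_{j-1},\qquad U_j=U_{j-1}\cup D_j .$$
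By construction, $|C_{t_j}\setminus U_{j-1}|\le\delta$. Let $C'_j=C_{t_j}\cap U_{j-1}$ and $\alpha_j=1/(g(|C_{t_j}|)+\eta/2)$, and define
$$\phi_j=p\alpha_j\,1_{D_j}\otimes1_{C'_j}^{\otimes(p-1)},\qquad \psi_j=p\alpha_j\,1_{D_j}\otimes1_{C_{t_j}}^{\otimes(p-1)}-\phi_j .$$
Consider the first $J=\lceil4/(\beta\delta)\rceil$ updates, or all of them if there are fewer, and put $\Sigma=\sum_j|D_j|$. Since $1/\alpha_j\le p$, inequality (8) yields
$$\sum_jh_{t_j}[\phi_j]+\sum_jh_{t_j}[\psi_j]\ge(1+\beta)\Sigma .\tag{9}$$

The kernel $\tilde\phi_j$ is supported on $U_j^p\setminus U_{j-1}^p$, so these kernels are orthogonal. Since $D_j$ and $C'_j$ are disjoint,
$$\|\tilde\phi_j\|^2=p\alpha_j^2|D_j||C'_j|^{p-1}\le|D_j| .$$
All the boxes lie in a set of size at most $1+\Sigma$. Hence (3) gives
$$\sum_jh_{t_j}[\phi_j]\le\Sigma+1.$$

The kernels $\psi_j$ are orthogonal because the sets $D_j$ are disjoint, and
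$$\|\psi_j\|^2\le(2p/\eta)^2(p-1)\delta\,|D_j|\le|D_j|/b^2 .$$
Their boxes lie in a set of size at most $1+2\Sigma$. Applying (3) to the kernels $b\psi_j$, we get
$$\sum_jh_{t_j}[\psi_j]\le\frac{3\Sigma+2}{2b}\le\frac{\beta\Sigma}2+1 .$$

With (9), these bounds show that $\Sigma\le4/\beta$. As $|D_j|>\delta$, there are fewer than $J$ updates in all. The final set $U$ therefore satisfies
$$|U|\le1+4/\beta,\qquad|C_t\setminus U|\le\delta\quad(1\le t\le\ell).$$

*Step 4: the chain cannot be confined.* Apply (3) to the kernels $(\eta/6)1_{C_t}^{\otimes p}$ at the times $t=w,2w,\dots,Rw$. By (7) the left side is at least $R\eta^2/6$. Since $\rho^w\le1/e$, we have $V\le3R(\eta/6)^2$. The union of these $R$ cores has size at most $1+4/\beta+R\delta$. Hence
$$R\eta^2/12\le2+4/\beta+R\delta .$$
As $\delta\le\eta^2/24$, this contradicts the choice of $R$. ■

### 2.4 The Optimal Value and the Critical Noise Level

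We now show that $h$ is correctly normalized and that the condition on $\tau$ in Theorem 1 has the right order.

**Theorem 2.** *Assume (A)–(C).*

(i) *$\max_Sh_X(S)\to1$ in probability.*

(ii) *Let $\sigma$ be a nonrandom partial solution with $|\sigma|\to q<1$ that lies in $\exp((1-q)M+o(M))$ solutions. Then for every $\varepsilon>0$, whp*
$$\max_{S\supseteq\sigma}h_X(S)-h_X(\sigma)\ge\sqrt{(1-q)(1-q^p)}-\varepsilon .$$

(iii) *If $\tau\log m\to0$, there is an algorithm with $h_X(\mathcal A(X))\to1$ in probability and $\mathcal A(X)=\mathcal A(Y)$ whp.*

**Proof.** We begin with (ii). Write $q$ for $|\sigma|$, let $a=a(q)$, and put $f(T)=h(T)-h(\sigma)$. Fix $\zeta>0$. Call $S\supseteq\sigma$ *typical* if
$$\big|f(T)-a(|T|^p-q^p)\big|\le\zeta\quad\text{whenever }\sigma\subseteq T\subseteq S .$$

Let $L_S=\exp(2Maf(S)-M(1-q))$. The equality case of (4) gives $EL_S=e^{o(M)}$, and for each $T$
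$$E\Big[L_S\exp\big(\pm2M\zeta\,(f(T)-a(|T|^p-q^p))\big)\Big]\le e^{M\zeta^2+o(M)} .$$
There are only $e^{o(M)}$ sets $T$, so atypical outcomes contribute at most $e^{-M\zeta^2+o(M)}$ to $EL_S$. On typical outcomes $L_S\le e^{M(1-q+2\zeta)}$. Hence the number $\mathcal N$ of typical solutions satisfies $E\mathcal N\ge e^{-2\zeta M-o(M)}$.

Now let $|S\cap S'|=s$ and $y=2-s^p-q^p$. If both solutions are typical, then
$$f(S)+f(S')-f(S\cap S')\ge ay-3\zeta .$$
The kernel on the left has squared norm $y$. By (4), this event has probability at most $\exp(-Ma^2y+6\zeta M+o(M))$. Convexity of $s^p$ gives $a^2y\ge(1-q)+(1-s)$. By (A), there are at most $\exp(M(1-q)+M(1-s)+o(M))$ such pairs. Thus $E\mathcal N^2\le e^{6\zeta M+o(M)}$, and
$$\Pr\{\mathcal N>0\}\ge e^{-10\zeta M-o(M)} .\tag{10}$$

Let $F=\max_{S\supseteq\sigma}f(S)$, and let $F_i$ be its infimum over the $i$-th input coordinate. Only the $O(N)$ coordinates used by a maximizer can lower $F$, each by $O((NM)^{-1/2})$. So $\sum_i(F-F_i)^2\le v$ for a nonrandom $v=O(1/M)$. This implies $\operatorname{Var}F\le v$ and $\Pr\{F>EF+t\}\le e^{-t^2/(2v)}$ [4, Theorems 3.1 and 6.7]. Comparison with (10) gives $EF\ge a(1-q^p)-O(\sqrt\zeta)$, and (ii) follows.

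The lower bound in (i) is the case $\sigma=\emptyset$. The upper bound is (3) with $\phi=1_S^{\otimes p}$ and small $\zeta$. We also note that $E\max_Sh(S)\le1+o(1)$ by (4).

For (iii), choose $b\to\infty$ with $b\tau M\to0$, and let $\mu_X(S)$ be proportional to $e^{bMh_X(S)}$. A sample from $\mu_X$ is within $2/b$ of the optimum with probability at least $1-e^{-M}$. By (B), the expected symmetrized relative entropy of $\mu_X$ and $\mu_Y$ is
$$bM\,E\sum_S(\mu_X-\mu_Y)(h_X-h_Y)=2bM(1-\rho)\,E\sum_S\mu_Xh_X=o(1).$$
By Pinsker's inequality, their total variation distance tends to zero in mean. Now use correlated sampling [14]: draw independent uniform pairs $(S_i,\omega_i)\in\mathcal B_n\times[0,1]$ and return the first $S_i$ with $\omega_i\le\mu_X(S_i)$. The two answers differ with probability at most twice the total variation distance. ■

## 3. APPLICATIONS

### 3.1 The Quadratic Assignment Problem

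Identify a permutation $\pi$ with the set of pairs $(i,\pi(i))$ in $[n]^2$. Then $k=n$ and $M\sim n\log n$. There are at most $2^nn^{sn}$ partial solutions of size $s$, so (A) holds. By an *assignment problem* we mean one of the following three. In each, the inputs are independent and uniformly bounded, with mean 0 and variance 1.

1. *The QAP.* Here $p=2$, and the object $\{(i,j),(i',j')\}$ has weight $(a_{ii'}b_{jj'}+a_{i'i}b_{j'j})/\sqrt2$. The problem of the Introduction reduces to this by standardizing the entries. The linear terms do not depend on $\pi$, and they and the diagonal contribute $O(n)$ in probability.
2. *Alignment of weighted $p$-uniform hypergraphs.* An object with row set $I$ and column set $J$ has weight $a_Ib_J$. For $p=2$ this is the symmetric QAP, which includes the alignment of two random graphs of constant density.
3. *Lawler's problem of order $p$.* Every object has its own independent weight.

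Assumption (B) holds with $\nu=2$ in the first two cases and $\nu=1$ in the third. An $r$-set $U$ has at most $r$ pairs in each row and column, so each input enters $O(1)$ of its weights. Distinct objects can be correlated only if they have the same rows and the same columns. Each of them then contains pairs $(i,j)\ne(i',j')$ with $(i,j')\in U$, and there are $O(n^{p-1})$ such objects. Hence (C) holds, and Theorems 1 and 2 apply.

For these problems the bound (1) is attained.

**Theorem 3.** *Consider an assignment problem, and fix $q\in(0,1]$ and $\varepsilon>0$. There are $c=c(\varepsilon,p)$ and an algorithm such that, for $\tau\le(\log n)^{-c}$, whp*
$$h_X(\mathcal A(X))\ge\Theta(q)-\varepsilon,\qquad|\mathcal A(X)\cap\mathcal A(Y)|\ge q-\varepsilon .$$
*For $q=1$ the algorithm uses polynomially many real operations.*

The point $q=0$ is covered by Theorem 2(i). We need a stable rule for finding large matchings, and use a version of Bertsekas's auction [2].

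**Lemma 5.** *Fix $\gamma\in(0,1)$. For each $\Delta\ge2$ there is a deterministic rule, running in time polynomial in $n_0$ and $\Delta$, that selects a matching in any bipartite graph with $n_0$ rows and $n_0$ columns. If $Q$ edges have both ends of degree at most $\Delta$, the matching has at least $Q/\Delta-2\gamma n_0$ edges. Adding or deleting one edge of the graph changes at most $\Delta^{O(\Delta)}$ edges of the matching.*

**Proof.** Keep only these $Q$ edges. Put $R=\lceil1/\gamma\rceil$ and give every column price 0. In each round, every unmatched row with a neighbor of price below $R$ bids for its cheapest neighbor. A column receiving bids accepts one, releases its previous partner, and raises its price by 1. Ties are broken by labels. Run $\lceil R\Delta/\gamma\rceil$ rounds.

Prices never exceed $R$, so some round has at most $\gamma n_0$ bidders. At its start, let $y_j$ be the prices. Let $x_i$ be $R$ minus the lowest price adjacent to row $i$, or 0 for an isolated row. Every edge has $x_i+y_j\ge R$, and every matched edge has $x_i+y_j\le R+1$. Unmatched columns have $y_j=0$, and unmatched rows that do not bid have $x_i=0$. If the matching has $t$ edges, summing over all $Q$ edges gives
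$$RQ\le\Delta\big((R+1)t+R\gamma n_0\big).$$
So $t\ge Q/\Delta-2\gamma n_0$, and $t$ never decreases.

Changing one edge of the graph changes at most $2\Delta+1$ retained edges. The effect travels a bounded distance in each of the $O(\Delta)$ rounds. ■

**Proof of Theorem 3.** Let $\gamma$ be small, $L=\lceil1/\gamma\rceil$ and $n_0=\lfloor qn/L\rfloor$. Let $I_1,\dots,I_L$ be the first $L$ consecutive blocks of $n_0$ integers. Put $\Delta_0=\log\log\log n$ and $\Delta=\lceil(1+\gamma)\Delta_0\rceil$.

*The algorithm.* Let $T_1$ be the identity on $I_1$. At stage $l=2,\dots,L$, put
$$v=\binom{\#T_{l-1}}{p-1},\qquad\bar v=\binom{(l-1)n_0}{p-1},\qquad\lambda=\sqrt{\frac{2(1-\gamma)\log n}{\bar v}} .$$
For $e\in I_l\times I_l$, let
$$\xi_e=H(T_{l-1}\cup\{e\})-H(T_{l-1}),\qquad z_e=\frac{\Delta_0}{n_0}\exp\big(\lambda\xi_e-\lambda^2v/2\big).$$
Mark $e$ if $\omega_e\le z_e$, where the $\omega_e$ are independent and uniform on $[0,1]$. Apply Lemma 5 to the marked pairs, and add the resulting matching to $T_{l-1}$ to obtain $T_l$. Finally, complete $T_L$ by a fixed rule to a permutation $\sigma$ of $[\lfloor qn\rfloor]$, and return the best solution containing $\sigma$. For $q=1$ no search is needed.

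*Size of the matchings.* At stage $l$, condition on the inputs and random bits of the earlier stages. The variables $\xi_e$ depend only on unused inputs. They are pairwise uncorrelated and have variance $v$. Since $\lambda^3\bar v=O(n^{-1/3})$, Lemma 1 gives
$$Ez_e=(1+O(n^{-1/3}))\frac{\Delta_0}{n_0},\qquad Ez_ez_{e'}=(1+o(1))\frac{\Delta_0^2}{n_0^2}\quad(e\ne e').$$

Call $e$ *regular* if $|\xi_e-\lambda v|\le\sqrt{\bar v}\,(\log n)^{1/4}$. Lemma 1, with $\lambda\pm\bar v^{-1/2}$ in place of $\lambda$, shows that irregular outcomes contribute $o(1/n)$ to $Ez_e$. For regular $e$ we have $z_e\le n^{-\gamma+o(1)}\le1$.

Thus every degree in the marked graph has mean $(1+o(1))\Delta_0$ and variance $o(\Delta_0^2)$. It follows that whp $Q\ge(1-o(1))\Delta_0n_0$ in Lemma 5, and only $o(n)$ marked pairs are irregular. Hence every stage whp adds at least $(1-3\gamma)n_0$ regular pairs.

*Value.* Let $D_l$ be the set of regular pairs added at stage $l$, and let $\phi$ be the symmetrization of $p\sum_l1_{D_l}\otimes1_{T_{l-1}}^{\otimes(p-1)}$. Then whp
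$$h[\phi]=\frac{\sum_l\sum_{e\in D_l}\xi_e}{\sqrt{2NM}}\ge(1-O(\gamma))\sum_{l=2}^L\frac qL\,g\Big(\frac{(l-1)q}L\Big)\ge G(q)-O(\gamma).$$
The kernel $\chi=1_\sigma^{\otimes p}-\phi$ is an indicator, and
$$\|\chi\|^2=|\sigma|^p-\sum_lp|D_l||T_{l-1}|^{p-1}=O(\gamma).$$
Applying (3) to $-\gamma^{-1/2}\chi$ gives $h(\sigma)\ge G(q)-O(\sqrt\gamma)$. The implied constants here depend only on $p$.

For $S\supseteq\sigma$, the difference $h(S)-h(\sigma)$ depends only on inputs not used in constructing $\sigma$. If $q<1$, Theorem 2(ii) therefore applies conditionally on $\sigma$. The output has value at least $\Theta(q)-O(\sqrt\gamma)$ whp.

*Stability.* Use primes for the run on $Y$, and condition on the earlier stages of both runs. Separate the terms of $\xi_e$ and $\xi'_e$ that come from $T_{l-1}\cap T'_{l-1}$ from the others. This gives
$$\operatorname{Var}(\xi_e-\xi'_e)=O\big(n^{p-1}(|T_{l-1}\triangle T'_{l-1}|+\tau)\big).$$
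By Lemma 1,
$$E\sqrt{z_ez'_e}=\frac{\Delta_0}{n_0}\exp\Big(-\frac{\lambda^2}8\operatorname{Var}(\xi_e-\xi_e')+O(n^{-1/3})\Big).$$
Write $z_e-z'_e=(\sqrt{z_e}-\sqrt{z'_e})(\sqrt{z_e}+\sqrt{z'_e})$ and apply the Cauchy–Schwarz inequality. We find
$$E|z_e-z'_e|=O\Big(\frac{\Delta_0}{n_0}\sqrt{(|T_{l-1}\triangle T'_{l-1}|+\tau)\log n+n^{-1/3}}\Big).$$
This bounds the probability that the two marks of $e$ differ. Since $\Delta^{O(\Delta)}=(\log n)^{o(1)}$, the numbers $x_l=E|T_l\triangle T'_l|$ satisfy
$$x_1=0,\qquad x_l\le x_{l-1}+(\log n)\sqrt{x_{l-1}+\tau+n^{-1/3}} .$$
With $c=2^{L+1}$, iteration yields
$$E|T_L\triangle T'_L|=O\big((\log n)^{-2}\big).\tag{11}$$
Both outputs contain $T_L\cap T'_L$, which whp has size at least $(1-3\gamma)q-o(1)$. It remains to take $\gamma$ small enough. ■

**Remark.** We have not determined the trade-off for $\tau$ of order $1/\log m$, nor whether (1) is sharp for noise above the range of Theorem 3.

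### 3.2 Low-Degree Algorithms

A function of the input has *degree at most $d$* if it is a sum of square-integrable functions, each depending on at most $d$ coordinates. This includes all polynomials of degree $d$. A *degree-$d$ algorithm* is an $n\times n$ matrix $P(X)$ of such functions, possibly randomized. It is normalized by $E\|P\|_F^2=O(n)$, as a permutation matrix is.

**Corollary.** *Consider an assignment problem, and fix $\varepsilon,\theta>0$.*

(i) *Let $P$ be a degree-$d$ algorithm with $d=o(n\log n)$. Then whp every permutation $S$ satisfies*
$$h_X(S)\le\Theta\Big(\frac1n\#\{e\in S:\ |P_e(X)|\ge\theta\}\Big)+\varepsilon .$$

(ii) *There is an algorithm $P$ of degree $(\log n)^{O(1)}$, with $E\|P\|_F^2\le n$, such that whp some permutation $S$ has $\|P-1_S\|_F^2\le\varepsilon n$ and $h_X(S)\ge\Theta(1)-\varepsilon$.*

**Proof.** If $P^{(j)}$ is the degree-$j$ part in the Efron–Stein decomposition of $P$, then
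$$E\|P(X)-P(Y)\|_F^2=2\sum_j\big(1-(1-\tau)^j\big)E\|P^{(j)}\|_F^2 .\tag{12}$$

For (i), choose $\tau$ with $\tau d\to0$ and $\tau M\to\infty$, so that (12) is $o(n)$. Let $\mathcal A(X)$ be a permutation violating the claim, if one exists. Let $W=\{e:|P_e(Y)|\ge\theta/2\}$, so that $E\#W=O(n)$. Delete from $W$ every row and column containing more than $r$ of its elements. By König's edge-coloring theorem, the remainder $\Lambda(Y)$ is an $r$-set.

A permutation contains at most $2\#W/r$ deleted elements. Also, whp only $o(n)$ elements with $|P_e(X)|\ge\theta$ lie outside $W$. Apply Theorem 1 with $\varepsilon/2$. Since $\Theta$ is decreasing and uniformly continuous, a violation has probability at most $O(1/r)+o(1)$. Now let $r\to\infty$.

For (ii), run the algorithm of Theorem 3 with $q=1$ and $\tau=(\log n)^{-c}$. Let $P$ be the part of $1_{T_L}$ of degree at most $1/\tau$. By (11) and (12), $E\|P-1_{T_L}\|_F^2=o(n)$. The output permutation differs from $T_L$ in $O(\gamma n)$ pairs whp. ■

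Thus $2\sqrt p/(p+1)$, which is $\sqrt{8/9}$ for the QAP, is the exact threshold for approximating a good permutation matrix in low degree. Part (i) allows any rounding procedure, including exhaustive search among the large entries of $P$.

### 3.3 The Weighted Clique Problem

Give the $p$-element subsets of $[n]$ bounded, standardized i.i.d. weights, and seek the heaviest set of $k$ vertices. Assumptions (B) and (C) are immediate. We have $M=k\log(n/k)+O(k)$ and $\binom n{sk}\le e^{sM+O(k)}$. Hence (A) holds when $k=o(n)$ and $\log(n/k)=o(k^{p-1})$.

In this range the optimum is asymptotic to $\sqrt{2\binom kp\log\binom nk}$ by Theorem 2. Suppose that $\tau k\log(n/k)\to\infty$, and that an algorithm whp retains a fraction $q$ of its vertices under noise $\tau$. By Theorem 1, it whp achieves at most a fraction $\Theta(q)+o(1)$ of the optimum.
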